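# Rational Barrier Functions Characterize the Invariant Polynomial Inequalities of Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal barrier functions certify invariance of a set $\mathcal S=\{h\ge 0\}$ even when its boundary is singular. This paper proves an exact algebraic converse. For a polynomial vector field $f$ and a polynomial $h$, the set $\mathcal S$ is positively invariant if and only if $\mathcal S=\{H\ge0\}$ for a rational function $H$, of any prescribed finite smoothness, that satisfies $L_fH\ge-\lambda|H|$ everywhere with $\lambda$ a polynomial. No regularity, compactness, or robustness is assumed. Such an $H$ is a minimal barrier function on every bounded domain, and can be chosen to be one on the whole space when $\mathcal S$ is compact. Denominators cannot be avoided: we give a quintic inequality, invariant under a constant vector field, that has no polynomial or real-analytic minimal barrier function. The function $H$ comes from a universal formula in the Lie derivatives of $h$, which also applies to analytic systems on relatively compact domains. The proof gives no explicit degree bound.

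## I. Introduction

Most safety proofs for continuous systems come down to showing that a set $\mathcal S=\{x:h(x)\ge0\}$ is positively invariant. A barrier function replaces this statement about trajectories by a pointwise inequality. Konda, Ames, and Coogan [1] identified the continuous functions $\mu$ for which $L_fh\ge-\mu(h)$ implies invariance with no assumption on the gradient of $h$. Their converse, however, requires $0$ to be a regular value of $h$. At a singular point, $h$ itself can fail the test, and one must search for another function with the same superlevel set. In practice that search runs over algebraic expressions. This raises the question: *does every invariant polynomial inequality of a polynomial system have an algebraic barrier function, and of what kind?*

The main result of this paper is that the answer has the same form as for Hilbert's 17th problem. Polynomials do not suffice, whatever degree and comparison function are allowed. Rational functions always suffice. Moreover, after a rescaling of time, the barrier function is a fixed rational expression in $h,L_fh,L_f^2h,\dots$ This expression depends only on the required smoothness and on the number of Lie derivatives needed to generate the ideal of all of them.

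Invariance conditions go back to Nagumo [2]. Barrier certificates and their polynomial synthesis appear in [3], and weaker flow conditions in [4], [5], [1]. Converse theorems have been proved under a Slater-type condition [6], for Morse–Smale systems [7], under robust safety [8], and with time-varying barrier functions [9]. Mestres and Cortés [10] treat unbounded sets, including polynomial data. They impose the inequality only on $\mathcal S$, which does not certify invariance when the boundary is singular [1, Example 4]. None of these results gives an algebraic certificate for a prescribed singular set. Approximating a smooth certificate does not give one either, since an arbitrarily small perturbation can destroy both the superlevel set and the inequality.

A second line of work treats singular boundaries through higher Lie derivatives. The difficulties of first-order proof rules are studied in [11], [12], and complete higher-order criteria are given in [13], [14], [15]. For an invariant *variety*, a sum of squares of Lie derivatives yields a polynomial barrier function [14]. Our counterexample shows that this does not extend to inequalities.

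The closest result in form is due to Ahmadi and El Khadir [16]. They prove that asymptotically stable homogeneous vector fields have rational Lyapunov functions, by approximating a strict inequality on a sphere. They also show that rational functions do not suffice for global asymptotic stability of general polynomial systems. For invariance, we show that no homogeneity is needed.

### A. Overview of Contributions

**Section II** states the results.

- Theorem 1 is the universal formula.
- Theorem 2 characterizes invariance for polynomial data. Corollary 1 restates it through polynomial inequalities, and Corollary 2 treats analytic data on relatively compact domains.
- Theorem 3 shows that denominators are necessary.

**Section III** proves Theorem 1. It constructs a substitute for the time needed to reach the boundary, and then corrects it to a monotone rational function.

**Section IV** gives the consequence for control systems with a safe polynomial feedback.

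**Section V** concludes.

## II. Rational Barrier Functions

Consider $\dot x=f(x)$ on an open set $\mathcal D\subseteq\mathbb R^n$, and write $L_fh=\frac{\partial h}{\partial x}f$. The set $\mathcal S=\{x\in\mathcal D:h(x)\ge0\}$ is *positively invariant* if solutions starting in $\mathcal S$ remain there as long as they exist.

Following [1], a continuous $\mu:\mathbb R\to\mathbb R$ is a *minimal function* if no solution of $\dot w=-\mu(w)$, $w(0)=0$, becomes negative. Every locally Lipschitz $\mu$ with $\mu(0)=0$ is minimal. A $C^1$ function $H$ is a *minimal barrier function* (MBF) for $\mathcal S$ if $\mathcal S=\{H\ge0\}$ and $L_fH\ge-\mu(H)$ on $\mathcal D$ for some minimal $\mu$.

For $C^\infty$ data and an integer $N\ge1$, put
$$a_j=\frac{L_f^jh}{j!},\qquad |a|=\max_{0\le j\le N}|a_j|.$$
Let $\mathcal D_0$ be the open set of states whose solution exists in $\mathcal D$ for $|t|\le1$.

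**Definition 1.** A $C^\infty$ pair $(f,h)$ is *$(N,N')$-admissible* if $\mathcal S$ is positively invariant and
$$|a_j|\le|a|\quad\text{on }\mathcal D\quad\text{for }N<j\le N'.\tag{1}$$

**Theorem 1.** *For all integers $N,r\ge1$ there exist $N'>N$, $\lambda_0>0$, and real polynomials $\Phi_1,\Phi_2$ in $N'+1$ variables with the following property. For every $(N,N')$-admissible pair, in any dimension, the denominator of*
$$H=\frac{\Phi_1(a_0,\dots,a_{N'})}{\Phi_2(a_0,\dots,a_{N'})}$$
*does not vanish on $\mathcal D_0\cap\{h\ne0\}$, and $H$ extends to a $C^r$ function on $\mathcal D_0$ with*
$$\{H\ge0\}=\mathcal S\cap\mathcal D_0,\qquad L_fH\ge-\lambda_0|H|.$$

The proof is in Section III. We first derive its consequences.

### A. Necessary and sufficient conditions for invariance

A *$C^r$ rational function* is a $C^r$ function on $\mathbb R^n$ that equals a quotient of polynomials wherever the denominator, a nonzero polynomial, does not vanish. These are the $r$-regulous functions of [17]. They are semialgebraic.

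**Theorem 2.** *Let $f$ and $h$ be polynomial on $\mathbb R^n$, and let $r\ge1$. The following are equivalent.*

1. *$\mathcal S=\{h\ge0\}$ is positively invariant.*
2. *There are a $C^r$ rational function $H$, with denominator nonzero on $\{h\neq0\}$, and a positive polynomial $\lambda$, such that*
$$\mathcal S=\{H\ge0\},\qquad L_fH\ge-\lambda|H|\quad\text{on }\mathbb R^n.\tag{2}$$

*In that case $H$ is an MBF on every bounded open set. If $\mathcal S$ is compact, $H$ can be chosen to be an MBF on $\mathbb R^n$ with a locally Lipschitz minimal function.*

*Proof.* On a bounded set, (2) is the MBF condition with $\mu(w)=C|w|$. Hence the second statement implies the first [1, Thm 1].

Conversely, the ideals $(h,\dots,L_f^jh)$ stabilize at some $N\ge1$, as in [13]. Every $L_f^jh$ is then a polynomial combination of $h,\dots,L_f^Nh$. Take $N'$ from Theorem 1, and let $\Lambda=C(1+\|x\|^2)^s$ with $C\ge1$ and $s$ a positive integer. By induction,
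$$\Lambda^jL_{f/\Lambda}^j=L_f^j+\sum_{i<j}c_{ji}L_f^i,$$
where the $c_{ji}$ are polynomials in the functions $L_f^l\log\Lambda=sL_f^l\log(1+\|x\|^2)$, $l\ge1$. They do not depend on $C$, and they grow polynomially with an exponent independent of $s$. The same holds for the inverse of this triangular system. The coefficients $a_j$ of the pair $(f/\Lambda,h)$ therefore satisfy
$$|a_j|\le C_s(1+\|x\|^2)^{s_0}\Lambda^{-1}|a|\qquad(N<j\le N'),$$
with $s_0$ independent of $s$ and $C$, and $C_s$ independent of $C$.

Choose $s\ge\max(s_0,\deg f)$ and then $C\ge C_s$. The field $f/\Lambda$ is bounded, so $\mathcal D_0=\mathbb R^n$. It has the same oriented orbits as $f$ and satisfies (1). Theorem 1 gives (2) with $\lambda=\lambda_0\Lambda$.

If $\mathcal S$ is compact, $1/|H|$ grows at most polynomially outside a large ball [18, Prop. 2.6.2]. Multiplying $H$ by a power of $1+\|x\|^2$ makes it proper and preserves (2) with a larger $\lambda$. There is then a smooth function $\bar\lambda$ with $\lambda(x)\le\bar\lambda(H(x))$ for all $x$. Take $\mu(w)=\bar\lambda(w)|w|$. ∎

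The condition can be stated with polynomials alone.

**Corollary 1.** *For polynomial $f$ and $h$, the set $\{h\ge0\}$ is positively invariant if and only if there are polynomials $p,q,\lambda$ such that, on $\{h<0\}$,*
$$q>0,\qquad 0<p\le-\lambda hq,\qquad qL_fp-pL_fq\le\lambda pq.\tag{3}$$

*Proof.* Under (3), the function $V=p/q$ is positive on $\{h<0\}$, tends to zero at its boundary, and satisfies $L_fV\le\lambda V$. By Gronwall's inequality, no solution enters $\{h<0\}$ from $\mathcal S$.

Conversely, take $H$ from Theorem 2. The Łojasiewicz inequality [18, Thm 2.6.6 and Prop. 2.6.2] gives an odd $k$ such that $\max(-H,0)^k$ is at most a polynomial times $|h|$. Write $-H^k=p/q$ with $q>0$ on $\{h<0\}$, and enlarge $\lambda$. ∎

For fixed $q$ and $\lambda$, condition (3) is convex in $p$. By the Positivstellensatz [18, Sec. 4.4], each of its inequalities has a sum-of-squares proof.

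**Corollary 2.** *Let $f$ and $h$ be real analytic on $\mathcal D$, with $\mathcal S$ positively invariant, and let $r\geq1$. On every open set $\mathcal D'$ with compact closure in $\mathcal D$, the set $\mathcal S\cap\mathcal D'$ has a $C^r$ MBF with $\mu(w)=C|w|$. On $\{h\ne0\}$ it is a rational function of finitely many Lie derivatives of $h$.*

*Proof.* Rings of analytic germs are Noetherian. So near each point, some $L_f^{N+1}h$ is an analytic combination of $h,\dots,L_f^Nh$. By differentiation, so is every higher Lie derivative. One $N$ works on a relatively compact neighborhood of $\overline{\mathcal D'}$. On that neighborhood, $(\eta f,h)$ is admissible and $\mathcal D'\subseteq\mathcal D_0$ for a small constant $\eta>0$. Apply Theorem 1. ∎

### B. Examples

One singular boundary point can rule out all polynomial barrier functions.

**Theorem 3.** *On $\mathbb R^3$, let*
$$f=(0,1,1),\qquad h=x_3(x_1^2+x_2^2+x_3^4)-x_1^3.$$
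*Then $\mathcal S=\{h\ge0\}$ is positively invariant, but it has no real-analytic MBF on any neighborhood of the origin. Moreover, (3) has no solution with $q=1$.*

*Proof.* Put $\Delta=x_1^2+x_2^2+x_3^4$. At a zero $x\ne0$ of $h$ we have $x_3=x_1^3/\Delta$, so $2|x_2x_3|\le x_1^2$. Hence
$$L_fh=x_1^2+x_2^2+5x_3^4+2x_2x_3\ge x_2^2+5x_3^4>0$$
there. Along the solution through the origin, $h=t^3+t^5$. Thus $\mathcal S$ is positively invariant and $\partial\mathcal S=\{h=0\}$.

Suppose that $H$ is analytic near $0$, vanishes on $\{h=0\}$, and satisfies $H<0$ and $L_fH\ge-\mu(H)$ on $\{h<0\}$. We show that $\mu$ is not minimal. This proves both claims, the second by taking $H=-p$.

The function $-h$ is a monic cubic in $x_1$. By Eisenstein's criterion at the prime $x_3$, it is irreducible over the fraction field of $\mathbb R\{x_2,x_3\}$. Weierstrass division gives $H=hg+R$ with $\deg_{x_1}R\le2$. For all small real $(x_2,x_3)$, the cubic has a small real root, and $R$ vanishes there. So the resultant of $h$ and $R$ is zero, and irreducibility forces $R=0$.

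The lowest homogeneous part $H_d$ of $H$ is therefore divisible by $h_3=x_3(x_1^2+x_2^2)-x_1^3$. Write $H_d=x_1^kF$ with $x_1\nmid F$. Then $h_3$ divides $F$, so $F(0,0,-1)=0$.

Near $(0,0,-1)$ we have $h_3<0$ off the $x_3$-axis, and scaling gives $H_d\le0$. So $k$ is even and $F\le0$ near that point. By homogeneity, the polynomial $t\mapsto F(0,t,t-1)$ is not identically zero. Its value and its derivative are thus both negative for small $t>0$. Perturbing $x_1$ gives a point $v$ with
$$h_3(v)<0,\qquad H_d(v)<0,\qquad L_fH_d(v)<0.$$

As $s\downarrow0$ we have $h(sv)<0$, $H(sv)\sim-c_1s^d$, and $L_fH(sv)\sim-c_2s^{d-1}$, with $c_1,c_2>0$. Hence $\mu(w)\ge c|w|^{1-1/d}$ for some $c>0$ and all small $w<0$. Then $1/\mu$ is integrable to the left of $0$, and $\dot w=-\mu(w)$ has a solution that starts at $0$ and becomes negative. ∎

**Example 1.** One denominator removes this obstruction. The function $H_0=h/\Delta=x_3-x_1^3/\Delta$ tends to zero at the origin and has bounded gradient nearby, so $H_0^3$ is $C^1$. From $|\alpha^3\beta|\le(\alpha^2+\beta^2)^2/3$ we get
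$$L_fH_0=1+\frac{x_1^3(2x_2+4x_3^3)}{\Delta^2}\ge\frac{1-4|x_3|}{3}.$$
So $H_0^3$ is a rational MBF on $\{|x_3|<1/4\}$ with $\mu\equiv0$.

**Example 2.** Theorem 2 cannot extend to all closed semialgebraic sets. The closed first quadrant is not the superlevel set of any continuous rational function $p/q$. Otherwise the multiplicity of $x_2$ in $pq$ would be odd, as seen from $x_1>0$, and even, as seen from $x_1<0$.

### C. Comparing to higher-order and reciprocal conditions

The criteria of [13], [14], [15] test the sign of the first nonvanishing Lie derivative at boundary points. Theorem 1 uses the same finiteness property, but produces one function satisfying one first-order inequality over the whole domain.

Theorem 2 also covers strict inequalities. The set $\{h>0\}$ is positively invariant for $f$ exactly when $\{-h\ge0\}$ is positively invariant for $-f$. If $H$ is the barrier function for the latter pair, then $B=-1/H$ is rational and positive on $\{h>0\}$, blows up at its boundary, and satisfies $L_fB\le\lambda B$. This is a reciprocal barrier function in the spirit of [5].

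## III. Construction of the Universal Formula

Fix $N$ and $r$. Choose an odd $M>r$ divisible by every odd integer up to $N$. Lemma 4 below uses an algebraic identity that depends only on $M$. Let $J$ exceed the number of derivatives in that identity by $r+2$, and set $N'=N+J$.

All pairs are $(N,N')$-admissible, and $L=L_f$. Unless stated otherwise, constants depend only on $N$ and $r$. This includes those implied by $\lesssim$, $\approx$, $O(\cdot)$, and the word "small".

### A. The crossing time

Let $x\in\mathcal D_0$ with $|a(x)|\ne0$, and put $y(t)=h(x(t))$ for $|t|\le1$. Since $La_j=(j+1)a_{j+1}$, condition (1) shows that $|a(x(t))|$ stays within a factor $C_0=\exp(N+1)$ of $|a(x)|$. So the zeros of $y$ are isolated, and
$$\Big|y(t)-\sum_{j\le N}a_j(x)t^j\Big|\le C_0|a(x)|\,|t|^{N+1}.\tag{4}$$

By invariance, $y$ never passes from positive to negative values. There is therefore a unique $\tau(x)\in[-1,1]$ with
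$$(t-\tau)\,y(t)\ge0\qquad(|t|\le1).\tag{5}$$
Uniqueness implies that $\tau$ is continuous. On the open set
$$X=\{x\in\mathcal D_0:|a|\ne0,\ \tau\ne0\},$$
put $\rho=|\tau|$ and $\varepsilon=-\operatorname{sign}\tau$. This set contains $\mathcal D_0\cap\{h\ne0\}$, and for $x\in\mathcal D_0$,
$$h(x)<0\iff x\in X\text{ and }\varepsilon(x)=-1.\tag{6}$$
The forward implication follows from (5). For the converse, $\tau>0$ gives $y(t)<0$ for some $t>0$, so $x\notin\mathcal S$.

The Newton polygon of the $a_j$ locates $\tau$. Put $\|a\|_\theta=\max_{j\le N}|a_j|\theta^j$. Say that $k$ *dominates at* $\theta\in(0,1/(4C_0)]$ if $|a_j|\theta^j\le|a_k|\theta^k/(2N)$ for all $j\le N$ with $j\ne k$.

**Lemma 1.** *If $k$ dominates at $\theta$, then $\rho\le\theta$ when $k$ is odd, and $\rho\ge\theta$ when $k$ is even.*

*Proof.* At $t=\pm\theta$, the error in (4) is at most $C_0\theta\|a\|_\theta$. So $y(\pm\theta)$ has the sign of $(\pm1)^ka_k$. Apply (5). ∎

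### B. A rational clock

Let $\mathcal R$ be the ring of functions on $X$ that are given on $\{h\ne0\}$ by a quotient of polynomials in the $a_j$, with denominator nonzero there. The polynomials must be the same for all admissible pairs.

Let $x\in X$ and $0<\theta\lesssim1$. A function $\varphi$ of class $C^J$ near $x$ is *$\theta$-controlled at $x$* if
$$\theta^i\,\|a(x)\|_\theta^{\,l}\,\big|\partial^lL^i\varphi(x)\big|\le C\qquad(i+l\le J),\tag{7}$$
where $\partial^l$ is any partial derivative of order $l$. For $l=0$, the constant depends only on $N$ and $r$. For $l>0$, it may also depend on the pair and on a compact subset of $\mathcal D_0$ containing $x$. The latter bounds serve only to prove smoothness.

Control is preserved by sums, by products, and by composition with a function that is smooth near a fixed compact set of values. It is also preserved when $\theta$ is replaced by $\theta'\lesssim\theta$. By (1), each function $a_j\theta^j/\|a(x)\|_\theta$ with $j\le N$ is $\theta$-controlled at $x$.

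**Definition 2.** A *clock with exponent $Q$*, where $Q$ is even, is a $C^J$ function $\sigma:X\to(0,1]$ such that $\sigma^Q\in\mathcal R$, $\rho\lesssim\sigma$, and $\sigma/\sigma(x)$ is $\sigma(x)$-controlled at every $x$.

For a clock, define
$$A=\Big(\sum_{j\le N}(a_j\sigma^j)^Q\Big)^{1/Q},\qquad u_j=\frac{a_j(\varepsilon\sigma)^j}{\varepsilon A},\qquad P_u(s)=\sum_{j\le N}u_js^j,$$
where $u=(u_0,\dots,u_N)$. Then $A^Q$ and $u_j^Q$ belong to $\mathcal R$. The functions $A/A(x)$ and $u_0,\dots,u_N$ are $\sigma(x)$-controlled at $x$. Setting $t=\varepsilon\sigma s$ in (4) and (5) gives
$$(s+\rho/\sigma)\big(P_u(s)+O(\sigma|s|^{N+1})\big)\ge0\qquad(|s|\le1/\sigma).\tag{8}$$

Suppose that $1/C_1\le\rho/\sigma\le C_1$. Then (8) shows that, as $\sigma\to0$, the vector $u$ approaches the compact set
$$W=\Big\{u:\ \sum_ju_j^Q=1,\ \ (s+\vartheta)P_u(s)\ge0\text{ on }\mathbb R\text{ for some }\vartheta\in[1/C_1,C_1]\Big\},$$
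uniformly over all pairs. For $u\in W$, the point $-\vartheta$ is the only sign change of $P_u$. So $\vartheta$ is a continuous function on $W$, and $P_u$ is neither even nor odd.

**Lemma 2.** *There is a clock $\sigma\approx\rho$ with exponent $2M$.*

*Proof.* For $k=N,N-1,\dots,-1$ we construct a clock satisfying
$$\rho/\sigma+\max_{0\le j\le k}|u_j|\gtrsim1,\tag{9}$$
where an empty maximum is zero. For $k=N$, take $\sigma=1$ and $Q=2$. Now assume (9) for some $k\ge0$, with lower bound $3c$.

*Even $k$.* The same clock works for $k-1$. Indeed, suppose that $\rho/\sigma$ and all $|u_j|$ with $j<k$ are below $\eta^{k+2}$, for a small constant $\eta$. Then $|u_k|\ge c$, and $k$ dominates at $\eta\sigma$. Lemma 1 gives $\rho\ge\eta\sigma$, a contradiction.

*Odd $k$.* Put $Q'=N!\,Q$ and
$$q=\sum_{i<k}u_i^{Q'/(k-i)},\qquad \xi=q^{1/Q'}.$$
Then $q\in\mathcal R$, and $q>0$ where $h\ne0$. Also $|u_i|\le\xi^{k-i}$ for all $i<k$, with equality up to a constant factor for at least one $i$.

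There is a constant $c_1\in(0,c)$ such that
$$|u_k|<c_1\ \Longrightarrow\ \xi\ge u_k^4.\tag{10}$$
To see this, suppose that $|u_k|$ is small and $\xi<u_k^4$. Then (9) gives $\rho\ge2c\sigma$. At $\theta=u_k^2\sigma$, the term $|a_j|\theta^j/A$ equals $|u_k|^{2k+1}$ for $j=k$, and is at most $|u_k|^{2k+2}$ otherwise. So $k$ dominates and $\rho\le u_k^2\sigma$, a contradiction.

Choose a multiple $K$ of $Q$ with $K\ge J+4Q'(J+3)$. Define
$$g=u_k^K/q,\qquad\sigma'=\sigma(1+g)^{-1/Q'},$$
with $g=0$ where $q=0$. Then $(\sigma')^{Q'}\in\mathcal R$. We check the other properties of a clock, and (9) for $k-1$, in two cases.

First suppose that $|u_k(x)|<c_1$. Where $q>0$, the weighted derivatives (7) of $g$ at scale $\sigma(x)$ are at most
$$C|u_k|^{K-J}q^{-J-1}\le C'q^2,$$
by (10). Hence $g$ is $C^J$ across $\{q=0\}$ and is $\sigma(x)$-controlled. Here $\sigma'\approx\sigma$, and (9) passes to $k-1$ because $|u_k|<c$.

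Next suppose that $|u_k(x)|\ge c_1$. For a large constant $C$ and every small positive $\xi'\ge\xi(x)$, the index $k$ dominates at $C\xi'\sigma$. Together with $\rho\lesssim\sigma$, this gives $\rho\lesssim\xi\sigma$. In particular $\xi(x)>0$.

Put $\theta=\xi(x)\sigma(x)$. Then $\sigma'(x)\approx\theta$ and $\|a(x)\|_\theta\approx\xi(x)^kA(x)$. This maximum is attained, up to a constant factor, at an index $i<k$, which gives (9) for $k-1$. For $i<k$,
$$\frac{u_i}{\xi(x)^{k-i}}=\pm\frac{a_i\theta^i}{\|a(x)\|_\theta}\Big(\frac{\sigma}{\sigma(x)}\Big)^i\frac{A(x)}{A}\cdot\frac{\|a(x)\|_\theta}{\xi(x)^kA(x)}$$
is $\theta$-controlled at $x$. Hence so is $q/q(x)$. Since $\sigma'=\sigma\,(q/(q+u_k^K))^{1/Q'}$ and $q+u_k^K\approx1$ at $x$, so is $\sigma'/\sigma'(x)$. This completes the induction.

*The exponent.* The case $k=-1$ gives a clock $\sigma_*\approx\rho$ with some exponent $Q$. Using its coefficients $u$, put
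$$F=\sigma_*^{2M(Q-1)}+\sum_{i\text{ even},\ j\text{ odd}}(u_iu_j)^{2MQ}(u_i/u_j)^{2M/(j-i)}.$$
By the choice of $M$, each summand is a monomial in $u_i,u_j$ with positive even exponents. The sum is positive on $W$, because no $P_u$ there is even or odd. Thus $F\approx1$. Since $u_i/u_j=\pm(a_i/a_j)\sigma_*^{i-j}$, we also have $\sigma_*^{2M}F\in\mathcal R$. A small constant multiple of $\sigma_*F^{1/(2M)}$ is the required clock. ∎

### C. The degenerate set

From now on, $\sigma$, $A$, $u$, and $W$ refer to the clock of Lemma 2. Call a function *tame* if it is $\sigma(x)$-controlled at every $x$. The derivation
$$\delta=\varepsilon\sigma L$$
preserves tameness, at the cost of one order of differentiability. By the choice of $J$, at least $r$ orders remain in everything below. The functions $b=\delta\log\sigma$ and $b'=\delta\log A$ are tame, and
$$\delta u_j=(j+1)u_{j+1}+(jb-b')u_j\quad(j\le N),\qquad u_{N+1}=O(\sigma).\tag{11}$$

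Only some polynomials in $u$ give rational functions. Assign to $u_j$ the *weight* $(1,j)\in(\mathbb Z/2M)^2$. If all monomials of a polynomial $p$ have weight $(i,l)$, then
$$(\varepsilon A)^i(\varepsilon\sigma)^{-l}p(u)\in\mathcal R.\tag{12}$$
Let $z$ be the vector of all monomials in $u$ of weight $(0,0)$ with exponents at most $2M$.

**Lemma 3.** *The vector $z$ separates the points of $W$. There are polynomials $\kappa$ of weight $(0,M)$ and $\gamma$ of weight $(M,0)$ such that $\kappa>0$ on $W$ and $\gamma(u)\gtrsim1$ on $X$.*

*Proof.* Consider the reflections $R_1:P(s)\mapsto-P(s)$ and $R_2:P(s)\mapsto P(-s)$. The sets $W$, $R_1W$, $R_2W$, and $R_1R_2W$ are disjoint, since they differ in the side or the direction of the sign change. The monomials $(u_iu_j)^M$ with $i\equiv j\pmod2$ belong to $z$ and determine $u$ up to these reflections. This proves the first claim.

Since $M$ is odd, the $u_j^M$ are continuous coordinates. Approximate, by a polynomial in these coordinates, the function equal to $1$ on $W\cup R_1W$ and to $-1$ on the other two sets. Take the part that is even under $R_1$ and odd under $R_2$. This is $\kappa$.

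Let $U$ be the closure of the set of all values of $u$. By (8), every $u\in U$ satisfies $P_u(s)\ge-C|s|^{N+1}$ for small $|s|$. So the first nonzero coefficient of $P_u$ is positive and has even index. The compact set $U\cup R_2U$ is therefore disjoint from its negative. The same argument, taking the part odd under $R_1$ and even under $R_2$, gives $\gamma$. ∎

One would now like to approximate $\rho/\sigma$ by a polynomial in $z$ while keeping strict monotonicity. Weights prevent this. For example, take $h=x_1^3+x_2$ and $f=(1,0)$. Consider a rational function that is homogeneous under $(x_1,x_2)\mapsto(sx_1,s^3x_2)$, and is regular and nonzero at $(0,1)$. It depends on $x_1$ only through $x_1^3$, so its Lie derivative vanishes at that point.

We therefore work with a margin that is allowed to vanish where $\sigma=0$ and no two consecutive coefficients are nonzero. With sums over $1\le j\le N$, put
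$$\pi=\sum|u_{j-1}u_j|,\qquad\omega=\sum u_{j-1}^{M-1}u_j^{M+1},\qquad T=\frac{\sum u_{j-1}u_j^{2M-1}/j}{\sigma^{2M}+\sum u_j^{2M}}.$$
The denominator of $T$ is $\gtrsim1$, since $W$ contains no constant polynomial. So $T$ is tame. Its numerator has weight $(0,-1)$, so $\varepsilon\sigma T\in\mathcal R$, and the operator $T\delta=(\varepsilon\sigma T)L$ preserves $\mathcal R$. By (11), applying $\delta$ to the numerator gives $\sum u_j^{2M}+O(\pi)$. Hence
$$|T|\lesssim\pi,\qquad|\delta T-1|\lesssim\pi+\sigma.\tag{13}$$

Define the margin
$$e=e_0+\sigma,\qquad e_0=T^{M-1}+\omega^{2M+1}.$$
Since $\omega\gtrsim\pi^{M+1}$, we have $(\pi+\sigma)^{k_0}\lesssim e$ for $k_0=(M+1)(2M+1)$.

The next lemma modifies a function so that its derivative is no larger than the margin. It is a variant of Taylor's formula for following the flow to $\{T=0\}$. Put
$$\Pi=\chi(T\delta),\qquad\chi(w)=\prod_{l=0}^{k_0-1}\prod_{i=0}^{l}\Big(1-\frac{w}{i+1}\Big).$$

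**Lemma 4.** *If $\delta\varphi$ is tame, then $\Pi\varphi-\varphi$ is $T$ times a tame function, and $\delta\Pi\varphi=O(e)$.*

*Proof.* The first claim follows from $\chi(0)=1$.

For the second, work in the ring of formal polynomials in $T$, $\delta\varphi$, and their $\delta$-derivatives. Put $\beta=\delta T-1$, $E=T\delta$, and $I=(T,\beta)$. Then
$$\delta\Pi\varphi=\chi(1+\beta+E)\,\delta\varphi.$$
The derivation $E$ maps the ring into $I$. The ideal $I$ is generated by $T$ and $\beta_1=\beta-T\delta\beta$, and
$$ET=T+T\beta\equiv T,\qquad E\beta_1=-T\beta\,\delta\beta-T^2\delta^2\beta\equiv0\pmod{I^2}.$$
So $1+\beta+E$ preserves each $I^l$. Modulo $I^{l+1}$, it multiplies every multiple of $T^i\beta_1^{l-i}$ by $i+1$. The $l$th inner product in $\chi$ therefore maps $I^l$ into $I^{l+1}$, and $\delta\Pi\varphi\in I^{k_0}$. This identity depends only on $k_0$. Evaluating it and using (13) gives the bound. ∎

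We also need a rational function that increases across the degenerate set.

**Lemma 5.** *The function $m=\kappa(u)Te_0$ belongs to $\mathcal R$ and satisfies $\delta m=O(e)$. When $\pi+\sigma$ is small, $\delta m\gtrsim e-\sigma$.*

*Proof.* Both $\omega$ and $\omega^{2M+1}$ have weight $(0,1-M)$, so (12) gives $m\in\mathcal R$. We have
$$|T|^{1/2}\le e_0^{1/(2M-2)}\lesssim e_0^{1/(2M+1)},\qquad\omega^{2M}\le e_0^{2M/(2M+1)}.$$
Thus $|T|\omega^{2M}\lesssim|T|^{1/2}e_0$, and differentiation gives
$$\delta m=\kappa(u)\big(MT^{M-1}+\omega^{2M+1}\big)\delta T+O(|T|^{1/2}e_0).$$
Both estimates follow from (13), since $\kappa(u)\gtrsim1$ for small $\sigma$. ∎

### D. Making the clock monotone

Put
$$\psi=\Pi\log\sigma-\log\sigma,\qquad d=\omega^{4M},\qquad Z=(m,\ d,\ d\cdot\psi,\ d\cdot z,\ \Pi z).$$
Since $L\log\sigma\in\mathcal R$, the function $\psi$ and all components of $Z$ belong to $\mathcal R$. They are tame. By Lemmas 4 and 5, and because $\delta d=O(\omega^{4M-1})$,
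$$\delta Z=O(e),\qquad b+\delta\psi=O(e).$$

**Proposition 1.** *There are a polynomial $\Psi$ and constants $c,\lambda_1>0$ such that, for every admissible pair,*
$$\delta\big(\log\sigma+\psi+\Psi(Z)\big)\ge ce-\lambda_1\sigma\quad\text{on }X.$$

The proof uses the duality between monotone functions and stationary measures, as in [19], [6]. It also uses the following case of the superposition principle [20, Thm 8.2.1].

*Let $\bar\nu$ be a compactly supported probability measure on a Euclidean space. Let $\bar V$ be a bounded Borel vector field with $\int\nabla\Psi\cdot\bar V\,d\bar\nu=0$ for all smooth $\Psi$. Then there is a random Lipschitz curve $\zeta(t)$, $0\le t\le1$, such that $\dot\zeta=\bar V(\zeta)$ for almost every $t$, and $\zeta(t)$ has law $\bar\nu$ for every $t$.*

*Proof of Proposition 1.* Consider the bounded vector with components $\sigma,u,\psi,\delta\psi,b,b',Z$ and
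$$V=\delta Z/e,\qquad\Gamma=(b+\delta\psi)/e,\qquad\varsigma=\sigma/e.$$
Let $Y$ be the closure of its values over all admissible pairs and all points of $X$. We regard the components as continuous functions on the compact set $Y$. The quantities $T,\pi,e,m,d,z$ are continuous functions of $(\sigma,u)$ there.

It suffices to find $\Psi$ and $\lambda_1\in\mathbb R$ with $\Gamma+\nabla\Psi(Z)\cdot V+\lambda_1\varsigma>0$ on $Y$. Suppose there are none. Separating this affine space of functions from the open positive cone of $C(Y)$ gives a probability measure $\nu$ with
$$\int\Gamma\,d\nu\le0,\qquad\int\varsigma\,d\nu=0,\qquad\int\nabla\Psi(Z)\cdot V\,d\nu=0\tag{14}$$
for every polynomial $\Psi$, and hence for every smooth $\Psi$. The measure is supported on $Y_0=Y\cap\{\varsigma=0\}$, where $\sigma=0$ and $u\in W$. We record three facts about $Y_0$.

(a) *On $Y_0$, $u$ and $\psi$ are continuous functions of $Z$.* Where $d\ne0$, both $z$ and $\psi$ are quotients of components of $Z$. Where $d=0$, we have $\pi=T=0$, so $\psi=0$ and $z=\Pi z$ by Lemma 4. In both cases $z$ determines $u$ by Lemma 3. Continuity follows from compactness.

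(b) *Where $d\ne0$, we locally have $(u,\psi)=F(Z)$ with $F$ smooth and*
$$\nabla F(Z)\,V=(\delta u,\delta\psi)/e.$$
Here $\delta u$ is given by (11) with $u_{N+1}=0$. Indeed, some product $u_{j-1}u_j$ is nonzero. Once their signs are fixed, $u_{j-1}$ and $u_j$ are smooth functions of their $2M$th powers. Their weights generate $(\mathbb Z/2M)^2$. So for every other $i$, some monomial $u_iu_{j-1}^{l}u_j^{l'}$ is a component of $z$. This defines $F$. The identity $(u,\psi)=F(Z)$ holds on the open subset of $X$ where $Z$ is near the given value and $u_{j-1},u_j$ have the chosen signs. Apply $\delta$ there and pass to the limit, using (a).

(c) *Where $d=0$ we have $m=0$. Where $d$ is small, the $m$-component of $V$ is at least a positive constant.* This follows from Lemma 5.

Let $\bar\nu$ be the law of $Z$ under $\nu$, and let bars on functions denote conditional expectations given $Z$. By (14), the superposition principle applies to $\bar\nu$ and $\bar V$. Almost surely, the resulting curve stays in $Z(Y_0)$ and spends zero time in any given $\bar\nu$-null set. By (a), it determines continuous functions $u(t)$ and $\psi(t)$.

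By (c), near any time with $d=0$, the function $m$ is strictly increasing and passes through zero. Such times are therefore isolated. They form a closed subset of $[0,1]$, so there are finitely many.

Between these times, $e$ is a positive function of $u$, and (b) gives, almost everywhere,
$$e\,\dot u_j=(j+1)u_{j+1}+(j\bar b-\bar b')u_j,\qquad\dot\psi=\bar\Gamma-\bar b/e.$$
The first system is solved by an affine substitution:
$$P_{u(t)}(s)=\alpha_0(t)\,P_{u(t_0)}\big(\alpha_1(t)+\alpha_2(t)s\big),$$
where
$$e\dot\alpha_0=-\bar b'\alpha_0,\qquad e\dot\alpha_1=\alpha_2,\qquad e\dot\alpha_2=\bar b\alpha_2,$$
and $(\alpha_0,\alpha_1,\alpha_2)=(1,0,1)$ at $t_0$. Following the sign change of $P_u$ gives $\alpha_2\vartheta=\vartheta(t_0)+\alpha_1$. Hence $\frac{d}{dt}\log\vartheta=(1/\vartheta-\bar b)/e$, and
$$\frac{d}{dt}(\psi-\log\vartheta)=\bar\Gamma-\frac1{e\vartheta}\le\bar\Gamma-c'$$
for a constant $c'>0$, because $e$ and $\vartheta$ are bounded.

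The function $\psi-\log\vartheta$ is continuous on $[0,1]$ and locally Lipschitz off a finite set. So the inequality can be integrated over $[0,1]$. The two endpoint values have the same law. Taking expectations gives $\int\Gamma\,d\nu\ge c'$, which contradicts (14). ∎

### E. Proof of Theorem 1

The function $G=(\varepsilon A)^M\gamma(u)$ belongs to $\mathcal R$ by (12). It has sign $\varepsilon$, and $\delta\log|G|$ is tame. By Lemma 4, $\delta\Pi\log|G|=O(e)$. For a positive integer $B$, put
$$\psi_1=\Pi\log|G|-\log|G|+2MB\,\psi,\qquad\psi_2=2MB\,\Psi(Z).$$
These are tame elements of $\mathcal R$, with $\psi_1=O(|T|)$ and $\delta\psi_2=O(e)$. By Proposition 1, we can fix $B$ and $\lambda_0$ so that
$$\delta\big(\log|G|+2MB\log\sigma+\psi_1+\psi_2\big)\ge e-\lambda_0\sigma.\tag{15}$$

It remains to exponentiate without leaving $\mathcal R$. Let $E_l(w)=\sum_{i\le l}w^i/i!$. For all large $l$, both $E_l(\psi_i)$ exceed a fixed positive constant, and
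$$\big|\delta\log E_l(\psi_i)-\delta\psi_i\big|=\frac{|\psi_i|^l\,|\delta\psi_i|}{l!\,E_l(\psi_i)}\le\frac{C^l}{l!}\,e.$$
For $i=1$ this uses $T^{M-1}\le e$, and for $i=2$ it uses $\delta\psi_2=O(e)$. Fix such an $l$ with $C^l/l!\le1/2$. Define
$$H=G\,\sigma^{2MB}E_l(\psi_1)E_l(\psi_2)\ \text{ on }X,\qquad H=0\ \text{ on }\mathcal D_0\setminus X.$$

Then $H\in\mathcal R$, which provides $\Phi_1$ and $\Phi_2$. The clock involves only $a_0,\dots,a_N$, and fewer than $J$ derivatives were taken, so only $a_0,\dots,a_{N'}$ occur. The sign of $H$ on $X$ is $\varepsilon$, so (6) gives $\{H\ge0\}=\mathcal S\cap\mathcal D_0$.

By (15), $\delta\log|H|\ge-\lambda_0\sigma$. Since $\delta=\varepsilon\sigma L$ and $H=\varepsilon|H|$, this says that
$$LH\ge-\lambda_0|H|\quad\text{on }X.$$

Finally, $H/(A(x)^M\sigma(x)^{2MB})$ is $\sigma(x)$-controlled at $x$ to order $r$. For $i\le r<M$ we therefore have
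$$|\partial^iH|\le CA^{M-i}\sigma^{2MB}\le C'|a|\rho\quad\text{on }X,$$
with constants that are uniform on compact subsets of $\mathcal D_0$. The right side tends to zero at every boundary point of $X$ in $\mathcal D_0$. Apply the mean value theorem on segments running from a point of $X$ to the first point outside $X$. This shows, one order at a time, that $H$ is $C^r$ on $\mathcal D_0$ with vanishing derivatives off $X$. In particular, the inequality holds there as well. ∎

## IV. Rational Control Barrier Functions

Consider $\dot x=f(x)+g(x)u$ with input constraints $u\in U(x)$.

**Corollary 3.** *Let $f$, $g$, and $h$ be polynomial. Suppose that a polynomial feedback $k$, with $k(x)\in U(x)$ for all $x$, renders $\mathcal S=\{h\ge0\}$ positively invariant. For each $r\ge1$ there are a $C^r$ rational function $H$ with $\mathcal S=\{H\ge0\}$ and a positive polynomial $\lambda$ such that*
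$$K(x)=\{u\in U(x):L_fH(x)+L_gH(x)u\ge-\lambda(x)|H(x)|\}$$
*contains $k(x)$ for all $x$. Thus $H$ is a minimal control barrier function, in the sense of [1], on every bounded open set. Every continuous selection of $K$ renders $\mathcal S$ positively invariant.*

*Proof.* Apply Theorem 2 to $f+gk$. The last statement follows from [1, Thm 1], applied to the closed loop on bounded domains. ∎

So a single affine constraint on the input certifies the given feedback, however singular $\partial\mathcal S$ is. The gradient of our $H$ vanishes on $\partial\mathcal S$, so the strict feasibility hypothesis of [1, Thm 5] fails there. We make no claim about continuity of the associated quadratic program.

## V. Conclusion

For polynomial systems, rational barrier functions certify exactly the invariant sets defined by one polynomial inequality. Polynomial and real-analytic barrier functions miss some of these sets, even with the most general comparison functions. For polynomial data, the regular value assumption in the converse theorem of [1] can therefore be dropped, at the price of replacing $h$ by a rational function. The universal formula is obtained through approximation and duality, so it is not explicit. Finding explicit formulas for small $N$, and bounding their degrees, are natural next steps.
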